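# Sharp efficiency bounds for tree-based reserving of censored claims

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lopez, Milhaud and Thérond predict the cost of an open insurance claim by a ratio of two Kaplan–Meier weighted regression trees, and sum these predictions into a reserve. We determine by how much this reserve can be improved when the trees share a fixed finite partition, amounts are bounded, and censoring is independent of the claims. If every claim has probability at least $c$ of being observed, its asymptotic variance is at most $(1+c)^2/(4c)$ times the nonparametric information bound. If the censoring proportion is at most $p<1/2$ at every duration and in every leaf, the factor is $(1-2p)^{-2}$, with no truncation. Both factors are sharp, and a Riccati equation gives the sharp factor under the two constraints together. No fixed number of further imputation passes lowers the second factor. For $p\ge 1/2$, an example shows that the reserve can lose the root-$n$ rate attained by a leafwise estimator. Parallel results hold for the leaf values.

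**MSC subject classifications:** Primary 62N02, 62G20; secondary 62P05, 26D15.

**Keywords and phrases:** Censoring, regression tree, claim reserving, efficiency, Hardy inequality.

## Introduction

An insurer must set money aside for claims that are still open. Their amounts are unknown, and the settled claims are a biased guide, since short claims are over-represented among them. Lopez, Milhaud and Thérond (2016), hereafter LMT, correct this bias by fitting regression trees with Kaplan–Meier weights. They prove a rate of convergence for leaves that stay away from the right tail of the duration. They then predict each open claim by a ratio of two trees and add up the predictions. This reserve is computed on data, but its accuracy is not analyzed.

We ask how much any other method could gain. We take the partition as fixed and common to both trees, so that errors in tree selection play no role. We assume bounded amounts and independent censoring. The strength of censoring is measured by a lower bound $c$ on the probability that a claim is observed, and by an upper bound $p$ on the local proportion of censored observations. We compute the largest possible ratio of the asymptotic variance to the nonparametric information bound as a function of $(p,c)$. Table 1 shows the two extreme cases.

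**Table 1.** *Sharp bounds on the ratio of the asymptotic variance to the information bound.*

| Constraint | Leaf values | Total reserve |
|---|---|---|
| $c>0$ only | $1/c$ | $(1+c)^2/(4c)$ |
| $p<1/2$ only | $(1-2p)^{-2}$ | $(1-2p)^{-2}$ |

For example, when the true censoring weights never exceed 2, the variance of the reserve is within 12.5% of the optimum. When $p\ge1/2$ and the weights are unbounded, there is no finite factor. The error can then be at least of order $n^p$, or $\sqrt{n\log n}$ at $p=1/2$, in a model where $\sqrt n$ is attainable.

It is known that inverse weighting can waste the covariates of censored subjects, and that stratification or augmentation recovers this information. See Robins and Rotnitzky (1992), Murray and Tsiatis (1996), Bang and Tsiatis (2000) for costs, and Steingrimsson et al. (2016) for trees. The closest comparison is that of Overgaard (2024). On a bounded time horizon, he gives the variances of several weighted regression estimators together with a common lower bound, and discusses qualitatively how the gap depends on censoring. Our variance formulas for leaf values agree with his and with those of Stute (1996), and the upper bound $1/c$ is an elementary consequence of them. To our knowledge, the limit law of the ratio reserve, the sharp factors in terms of $(p,c)$, and the separation of rates are new.

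Several tools are borrowed. The information bound for predicting a random sum comes from the general theory of Zhang (2005). We view the reserve as one step of the self-consistency algorithm of Efron (1967), whose convergence is studied by Bačák (2026). Wang and Robins (1998) give variance formulas for iterated imputation in parametric models. The comparison of variances reduces to a weighted Hardy inequality; see Klaassen and Wellner (2020) for the place of such inequalities in survival analysis. Proving them through a Riccati equation is classical (Beesack (1961)). Here the weights in the inequality depend on the unknown distributions, and we optimize over them as well.

Section 1 sets out the model and Section 2 the estimators. The sharp bounds are in Section 3, and the example is in Section 4. The appendices contain the linearization arguments and the results quoted from the literature.

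## 1. Claims data and censoring framework

We first describe the data (Section 1.1) and the classes of distributions (Section 1.2). Section 1.3 collects two identities for conditional means.

### 1.1. Settled and open claims

A claim is a vector $Z=(M,T,X)$ with law $F$. Its amount $M$ is scaled to lie in $[0,1]$, and $T>0$ is its time to settlement. The label $X\in\{1,\dots,K\}$ indicates the leaf of a fixed tree that contains its covariates, and $\mu_x=\mathbb P(X=x)>0$. Given a censoring time $C\in(0,\infty]$, we observe $n$ independent copies of $O=(N,Y,\delta,X)$, where

$$Y=\min(T,C),\qquad \delta=\mathbf 1_{T\le C},\qquad N=\delta M .$$

The targets are the leaf values and the outstanding amount,

$$\gamma_x=E[M\mid X=x],\qquad R=\sum_{i=1}^n(1-\delta_i)M_i .$$

**Assumption 1.** *$C$ is independent of $Z$ and has a hazard rate $h_C$. Given $X=x$, $T$ has a hazard rate $h_x$.*

LMT adopt this independence in their reserving application. We write $F\psi=\int\psi\,dF$, use $P_n$ and $P$ for sample and population means, and set

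$$G(t)=\mathbb P(C\le t),\qquad r=\frac1{1-G},\qquad S(t,x)=\mathbb P(T>t,X=x),\qquad \bar H(t,x)=\frac{S(t,x)}{r(t)} .$$

Thus $\bar H(t,x)=\mathbb P(Y>t,X=x)$.

### 1.2. Strength of the censoring

For $p\in(0,1]$ and $c\in[0,1)$, let $\mathcal P(p,c)$ be the class of laws, with any finite $K$, that satisfy Assumption 1 and

$$\mathbb P(\delta=0\mid Y,X)\le p,\qquad 1-G(T)\ge c\qquad\text{almost surely.}$$

Put $\lambda=p/(1-p)\in(0,\infty]$. The first condition says that $\lambda^{-1}h_C\le h_x$ almost everywhere on $\{\bar H(\cdot,x)>0\}$. Taking $p=1$ or $c=0$ removes the corresponding constraint.

We call $(p,c)$ *regular* if $c>0$ or $p<1/2$. In that case there is a finite $\kappa$ such that

$$E[r(T)\mathbf 1_{T>t,X=x}]\le\kappa\, r(t)S(t,x). \tag{1.1}$$

If $c>0$, take $\kappa=1/c$. If $\lambda<1$, use $r(u)/r(t)\le\{S(u,x)/S(t,x)\}^{-\lambda}$ for $u\ge t$, and take $\kappa=1/(1-\lambda)$. In particular, $E[r(T)]<\infty$.

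### 1.3. Conditional means

For a bounded function $\psi$ of $Z$, define

$$U_\psi(t,x)=F(\psi\mathbf 1_{T>t,X=x}),\qquad Q_\psi=U_\psi/S,\qquad \tilde\psi=\psi-Q_\psi(T,X),$$

with $0/0=0$ throughout. Where $S>0$, differentiation in $t$ gives

$$Q_\psi'(t,x)=-h_x(t)\,e_\psi(t,x),\qquad e_\psi(t,x)=E[\tilde\psi\mid T=t,X=x]. \tag{1.2}$$

We also use the variance identity of Efron and Johnstone (1990):

$$E\big[\{\psi-Q_\psi(t,X)\}^2\mathbf 1_{T>t}\big]=E\big[\tilde\psi^2\mathbf 1_{T>t}\big]. \tag{1.3}$$

Indeed, in each leaf the two sides have the same derivative and vanish at the end of the support. Since $r-1=Gr$, Fubini's theorem yields

$$V(\psi):=E\int_0^T\{\psi-Q_\psi(t,X)\}^2\,dr(t)=E\big[G(T)r(T)\tilde\psi^2\big]. \tag{1.4}$$

## 2. From Kaplan–Meier weights to a reserve

Section 2.1 defines the estimators of LMT on a fixed partition, together with their iterates. Section 2.2 introduces the competitor.

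### 2.1. The ratio reserve and its iterates

Let $\hat G$ be the Kaplan–Meier estimator of $G$ from the whole sample. Put $\hat r(t)=1/\{1-\hat G(t-)\}$ and

$$\hat F_0\psi=P_n[\delta\,\hat r(Y)\psi].$$

This is the estimator of Stute (1993). Given a measure $\hat F_k$, define $\hat S_k$, $\hat U_{k,\psi}$ and $\hat Q_{k,\psi}$ by substituting it for $F$. The leaf values and the reserve of LMT are

$$\hat\gamma_x=\hat Q_{0,M}(0,x),\qquad \hat R_1=\sum_{i=1}^n(1-\delta_i)\frac{\hat U_{0,M}(Y_i,X_i)}{\hat S_0(Y_i,X_i)} .$$

The fraction is the ratio of the trees fitted to $M\mathbf 1_{T>Y_i}$ and to $\mathbf 1_{T>Y_i}$. It is the estimate of their formula (5.1) when partial payments are not recorded, as in the observation scheme of their Section 1.1.

One may feed the predictions back into the estimator and repeat. This gives

$$\hat F_{k+1}\psi=P_n\big[\delta\psi+(1-\delta)\hat Q_{k,\psi}(Y,X)\big],\qquad \hat R_{k+1}=\sum_{i=1}^n(1-\delta_i)\hat Q_{k,M}(Y_i,X_i). \tag{2.1}$$

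For every $k\ge1$, we have $\hat R_k-R=n(\hat F_kM-P_nM)$.

### 2.2. A leafwise competitor

Compute Stute's estimator separately in each leaf, and assign any missing mass to the last settled claim of that leaf. A leaf with no settled claim receives the zero measure. Let $\hat F_*$ be the mixture of these measures, weighted by the empirical leaf frequencies. Define $\hat\gamma^*$ from $\hat F_*$ as above, and put $\hat R_*=n\hat F_*M-\sum_iN_i$.

## 3. Efficiency of the weighted estimators

The argument has three steps.

1. We find the limit laws, and show that the leafwise estimators attain the information bound (Section 3.1).
2. We bound the excess variance of the weighted estimators, and construct laws that approach the bound (Section 3.2).
3. We evaluate the resulting constant (Section 3.3).

### 3.1. Limit laws and information bound

Set $B_{0,\psi}=Q_\psi$, and $B_{k,\psi}(t,x)=\int_0^tG(u)^kQ_\psi'(u,x)\,du$ for $k\ge1$. The excess variance after $k$ passes will be

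$$\Delta_k(\psi)=\int \operatorname{Var}\{B_{k,\psi}(t,X)\mid T>t\}\,\mathbb P(T>t)\,dr(t).$$

For $v\in\mathbb R^K$, let $\psi_v=v_X(M-\gamma_X)/\mu_X$. Define symmetric matrices $\Sigma^*$ and $\Sigma$ by

$$v^\top\Sigma^*v=F\psi_v^2+V(\psi_v)=E[r(T)\tilde\psi_v^2],\qquad v^\top\Sigma v=v^\top\Sigma^*v+\Delta_0(\psi_v).$$

The second expression for $\Sigma^*$ uses $E[\psi_v\mid X]=0$ and (1.3) at $t=0$.

**Theorem 1.** *Fix a law in $\mathcal P(p,c)$ with $(p,c)$ regular, and fix $k\ge1$. Then, in distribution,*

$$n^{-1/2}(\hat R_k-R)\to\mathcal N\big(0,V(M)+\Delta_k(M)\big),\qquad n^{-1/2}(\hat R_*-R)\to\mathcal N\big(0,V(M)\big),$$

$$n^{1/2}(\hat\gamma-\gamma)\to\mathcal N(0,\Sigma),\qquad n^{1/2}(\hat\gamma^*-\gamma)\to\mathcal N(0,\Sigma^*).$$

*Proof.* Introduce the operators

$$A\psi=\delta\psi+(1-\delta)Q_\psi(Y,X),\qquad \mathcal E\psi=\int_0^T\{\psi-Q_\psi(u,X)\}\,dG(u).$$

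Thus $A\psi=E[\psi\mid O]$ and $\mathcal E\psi=E[\psi-A\psi\mid Z]$. Given $T>t$ and $X=x$, the part of the last integral over $u>t$ has mean zero. Integration by parts therefore gives

$$Q_{\mathcal E\psi}(t,x)=\int_0^tG(u)Q_\psi'(u,x)\,du,\qquad \widetilde{\mathcal E\psi}=G(T)\tilde\psi . \tag{3.1}$$

In particular, $F\mathcal E\psi=0$ and $Q_{\mathcal E^k\psi}=B_{k,\psi}$. Define

$$D_*\psi=Q_\psi(0,X)-F\psi+\delta\, r(Y)\{\psi-Q_\psi(Y,X)\}+\int_0^Yr(u)Q'_\psi(u,X)\,du .$$

Define $D_0\psi$ by the same formula, with $q_\psi(t)=E[\psi\mid T>t]$ in place of $Q_\psi(t,X)$. Replacing $r$ by 1 in $D_*\psi$ gives $A\psi-F\psi$. Hence (3.1) and $r=1+Gr$ imply

$$D_*\psi=A\psi-F\psi+D_*\mathcal E\psi . \tag{3.2}$$

Lemmas 1 and 2 in Appendix A show that, for bounded $\psi$ and $k\in\{*,0,1,2,\dots\}$,

$$(\hat F_k-F)\psi=P_nD_k\psi+o_P(n^{-1/2}),$$

where $D_{k+1}\psi=A\psi-F\psi+D_k\mathcal E\psi$ for $k\ge0$. By (3.2), $D_k-D_*=(D_0-D_*)\mathcal E^k$.

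For a bounded function $g(u,Z)$, put

$$J[g]=(1-\delta)r(Y)g(Y,Z)-\int_0^Yg(u,Z)\,dr(u).$$

Given $Z$, this is the integral of $rg\mathbf 1_{u<T}$ against the counting martingale of $C$. Thus $E[J[g]\mid Z]=0$ and $E[J[g]^2]=E\int_0^Tg^2\,dr$. Integration by parts shows that

$$D_*\psi=\psi-F\psi-J[\psi-Q_\psi],\qquad D_0\psi=\psi-F\psi-J[\psi-q_\psi]. \tag{3.3}$$

Writing $\bar B_{k,\psi}(u)=E[B_{k,\psi}(u,X)\mid T>u]$, we obtain

$$D_k\psi=\psi-F\psi-J[\psi-Q_\psi]-J[B_{k,\psi}-\bar B_{k,\psi}].$$

The two $J$ terms have variances $V(\psi)$ and $\Delta_k(\psi)$, which are finite because $E[r(T)]<\infty$. They are uncorrelated, because $\psi-Q_\psi(u,X)$ is centered given $X$ and $T>u$.

Apply the central limit theorem with $\psi=M$ for the reserves, where the term $\psi-F\psi$ cancels. For the leaf values, take $\psi=\psi_v$ and use Slutsky's lemma. □

For bounded $g$ with $Fg=0$, let $E_\beta$ refer to the claim law $(1+\beta g)F$, with $G$ unchanged. The *local minimax risk* for the reserve is

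$$\sup_g\ \lim_{b\to\infty}\ \liminf_{n\to\infty}\ \inf_{\tilde R}\ \sup_{|\beta|\le b/\sqrt n}\ n^{-1}E_\beta(\tilde R-R)^2 ,$$

where $\tilde R$ ranges over all functions of the data. For $v^\top\gamma$, use $n$ times the mean squared error instead. This is a nonparametric benchmark: the perturbed laws need not respect the bound $p$.

**Proposition 1.** *Under the conditions of Theorem 1, the local minimax risk is at least $V(M)$ for the reserve, and at least $v^\top\Sigma^*v$ for $v^\top\gamma$.*

The proof is in Appendix B.

**Remark 3.1.** The competitors here see the covariates through the leaf label. Suppose that $C$ is independent of the claim and all its covariates, and that the law of $(M,T)$ given the covariates is constant on each leaf. Then the remaining covariate information acts only as external randomization, and the bound also covers procedures that use it.

### 3.2. The sharp constant

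Let $c>0$ and $L=\log(1/c)$. Put $a_0\equiv1$, and $a_k(\ell)=(1-e^{-\ell})^{2k-1}$ for $k\ge1$. For $\theta>0$, solve backwards the equation

$$-z'=\theta+z-\lambda^{-1}z(1-a_kz),\qquad z(L)=0. \tag{3.4}$$

Call $\theta$ *admissible* if the solution exists on $[0,L]$ and satisfies $a_kz\le1$ there. Define

$$\theta_k=\sup\{\theta:\theta\text{ is admissible}\},\qquad \Gamma_k(p,c)=1+1/\theta_k .$$

For $p<1/2$, also set $\Gamma_k(p,0)=(1-2p)^{-2}$.

The solution of (3.4) is nonnegative, since $-z'=\theta$ whenever $z=0$. As long as $a_kz\le1$, it is at most $\theta(e^{L-\ell}-1)$, so it cannot blow up. Hence small values of $\theta$ are admissible. Large values are not, since admissibility forces $-z'\ge\theta-1/\{\lambda a_k(L/2)\}$ on $[L/2,L]$. Thus $0<\theta_k<\infty$.

**Theorem 2.** *Let $(p,c)$ be regular.*

*(a) For each $k\ge1$, $\Gamma_k(p,c)$ is the smallest constant $\Gamma$ such that*
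$$V(M)+\Delta_k(M)\le\Gamma\,V(M)\qquad\text{for all laws in }\mathcal P(p,c).$$

*(b) $\Gamma_0(p,c)$ is the smallest constant $\Gamma$ such that $\Gamma\Sigma^*-\Sigma$ is positive semidefinite for all laws in $\mathcal P(p,c)$.*

*(c) $\Gamma_0(p,c)$ is also the smallest constant for the $L^2$ error of the tree, that is, in the inequality $\sum_x\mu_x\Sigma_{xx}\le\Gamma\sum_x\mu_x\Sigma^*_{xx}$.*

*Two leaves suffice for sharpness in (a) and (b). In (c), the constant is approached as $K\to\infty$.*

*Proof.* **Upper bound for $c>0$.** Take $\psi=M$ if $k\ge1$, and $\psi=\psi_v$ if $k=0$. Fix a leaf $x$, and write $B=B_{k,\psi}(\cdot,x)$, $e=e_\psi(\cdot,x)$, $h=h_x$ and $S=S(\cdot,x)$. In both cases $B(0)=0$, and (1.2) gives $B'=-G^khe$.

Let $\theta$ be admissible. Evaluate $z$ and $a=a_k$ at $\ell(t)=\log r(t)$, which lies in $[0,L]$ wherever $S(t)>0$. Note that $\ell'=h_C$, and that $a=G^{2k-1}$ for $k\ge1$. For $\Phi=S\,r\,z\,B^2$, equation (3.4) gives

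$$\begin{aligned}
\frac{\Phi'}{Sr}&=\big\{-hz-\theta h_C+\lambda^{-1}h_C\,z(1-az)\big\}B^2-2zBG^khe\\
&\le-\theta h_CB^2-h\big(az^2B^2+2zBG^ke\big)\\
&\le-\theta h_CB^2+h\,G^{\min(k,1)}e^2 .
\end{aligned} \tag{3.5}$$

The first inequality uses $z(1-az)\ge0$ and $\lambda^{-1}h_C\le h$. The second completes the square.

Now integrate, using $\Phi(0)=0$ and $\Phi\ge0$, and sum over the leaves. Bounding a variance by a second moment, and then applying Jensen's inequality to $e$, we get

$$\theta\Delta_k(\psi)\le\theta\sum_x\int SB^2\,dr\le E\big[r(T)G(T)^{\min(k,1)}\tilde\psi^2\big].$$

The right-hand side is $V(M)$ if $k\ge1$, and $v^\top\Sigma^*v$ if $k=0$. Taking the supremum over admissible $\theta$ proves the upper bounds in (a) and (b). The bound in (c) follows from (b).

**Sharpness for $c>0$ and $p<1$.** Let $\theta>\theta_k$. Since $\theta$ is not admissible, the backward solution of (3.4) reaches $a_kz=1$ at some $\ell_0\in(0,L)$. Fix $d>0$, and put

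$$t_1=\ell_0/\lambda,\qquad t_2=t_1+d,\qquad t_3=t_2+(L-\ell_0)/\lambda .$$

Let $T$ be standard exponential and independent of $X$. Let $h_C=\lambda$ on $[0,t_1]\cup[t_2,t_3]$, and $h_C=0$ elsewhere. Both censoring constraints then hold.

Define a continuous function $B$ as follows:

- $B=0$ on $[0,t_1]$;
- $B(t)=(e^{t-t_2}-e^{-d})/(1-e^{-d})$ on $[t_1,t_2]$;
- $B'=azB$ on $[t_2,t_3]$;
- $B$ is constant after $t_3$.

With $w(t)=e^{-t}r(t)$, set

$$I_1=\int_{t_1}^{t_2}\frac{wB'^2}{a}\,dt,\qquad I_2=\int_{t_2}^{t_3}\frac{wB'^2}{a}\,dt,\qquad I=I_1+I_2,\qquad \Delta=\int e^{-t}B^2\,dr .$$

Direct integration gives $(1-e^{-d})I_1=w(t_2)/a_k(\ell_0)$. Only $[t_2,t_3]$ contributes to $\Delta$, and on this interval (3.4) gives

$$(wzB^2)'=w\,(B'^2/a-\theta\lambda B^2).$$

The function $wzB^2$ equals $w(t_2)/a_k(\ell_0)$ at $t_2$ and vanishes at $t_3$. Therefore

$$\theta\Delta=I_2+(1-e^{-d})I_1\ge(1-e^{-d})\,I. \tag{3.6}$$

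It remains to realize $B$ by a claim amount. Let $f(t)=\int_0^tB'/G^k$ and $m=f-f'$. These functions are bounded, because $G\ge1-e^{-\ell_0}$ wherever $B'\neq0$. Moreover,

$$E[m(T)\mid T>t]=f(t),\qquad E\big[r(T)G(T)^{\min(k,1)}\{m(T)-f(T)\}^2\big]=I .$$

Choose $\eta>0$ with $\eta\sup|m|<1/2$.

For $k\ge1$, take two equally likely leaves and $M=\frac12+(-1)^X\eta\, m(T)$. Then $V(M)=\eta^2I$ and $\Delta_k(M)=\eta^2\Delta$.

For $k=0$, take $K$ equally likely leaves and $M=\frac12+\eta\, m(T)$. Then

$$\frac{v^\top\Sigma v}{v^\top\Sigma^*v}=1+\frac{\operatorname{Var}(v_X)}{E[v_X^2]}\,\frac\Delta I .$$

The factor in front of $\Delta/I$ equals 1 for $K=2$ and $v=(1,-1)$. It equals $1-1/K$ for each coordinate vector. In view of (3.6), sharpness follows by letting $d\to\infty$ and $\theta\downarrow\theta_k$, and also $K\to\infty$ for (c).

**Sharpness for $c>0$ and $p=1$.** Here (3.4) is linear. If $\theta>\theta_k$, its solution has $a_kz>1$ somewhere. By continuous dependence, $\theta$ remains inadmissible when $\lambda^{-1}$ is small and positive. The preceding construction then lies in some $\mathcal P(p',c)\subset\mathcal P(1,c)$.

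**The case $c=0$.** Let $\theta_\infty=(1-\lambda)^2/(4\lambda)$ if $\lambda<1$, and $\theta_\infty=0$ otherwise. For $\lambda<1$, the constant $z=(1-\lambda)/2$ solves the differential equation in (3.4) with $a\equiv1$ and $\theta=\theta_\infty$. Since $G^{2k}\le G^{\min(k,1)}$, computation (3.5) applies with this choice for every $k$. It gives the upper bound $1+1/\theta_\infty=(1-2p)^{-2}$.

Conversely, take any $p$ and any $\theta>\theta_\infty$. Choose $\ell_1$ with $\alpha:=a_k(\ell_1)>\theta_\infty/\theta$. If some value at least $\theta$ is admissible for a given $L>\ell_1$, its solution satisfies

$$-z'\ge\theta+(1-\lambda^{-1})z+\alpha\lambda^{-1}z^2\ge\theta-\theta_\infty/\alpha>0\qquad\text{on }[\ell_1,L].$$

For large $L$, this contradicts $\alpha z(\ell_1)\le1$. Hence

$$\limsup_{c\downarrow0}\theta_k\le\theta_\infty . \tag{3.7}$$

Since $\mathcal P(p,c)\subset\mathcal P(p,0)$, this proves sharpness. □

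**Remark 3.2.** The imputation step is essential in (a). The directly weighted reserve $n\hat F_0M-\sum_iN_i$ has asymptotic variance $V(M)+\Delta_0(M)$. When $M$ is a function of $X$, the first term vanishes while the second need not, so no finite factor exists for that reserve.

### 3.3. Explicit values

**Corollary 1.** *Let $0<c<1$.*

*(i) We have $\Gamma_0(1,c)=1/c$ and, for $k\ge1$,*
$$\Gamma_k(1,c)=1+\frac{(2k-1)^{2k-1}}{(2k)^{2k}}\,\frac{(1-c)^{2k}}c .$$
*In particular, $\Gamma_1(1,c)=(1+c)^2/(4c)$.*

*(ii) Fix $k\ge0$ and let $c\downarrow0$. Then $\Gamma_k(p,c)$ tends to $(1-2p)^{-2}$ if $p<1/2$, and to infinity if $p\ge1/2$.*

*(iii) The number $\theta_0$ is the unique solution in $(\theta_\infty,\infty)$ of*
$$\int_0^1\frac{dz}{\theta+z-\lambda^{-1}z(1-z)}=\log\frac1c .$$
*In particular, $\Gamma_0(1/2,c)\sim(4/\pi^2)\log^2(1/c)$ as $c\downarrow0$.*

*Proof.* For $p=1$, we have $z=\theta(e^{L-\ell}-1)$. Thus $1/\theta_0=1/c-1$ and, for $k\ge1$,

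$$1/\theta_k=\max_{c\le s\le1}\,(s/c-1)(1-s)^{2k-1}.$$

The maximum is attained at $s=c+(1-c)/(2k)$, which gives (i). Part (ii) follows from Theorem 2 and (3.7).

In (iii), equation (3.4) is autonomous, and the integral is the time its solution takes to move from 0 to 1. So $\theta>\theta_\infty$ is admissible exactly when the integral is at least $L$. The integral decreases continuously from $\infty$ to 0 on $(\theta_\infty,\infty)$. For $\lambda=1$, it equals $\theta^{-1/2}\arctan\theta^{-1/2}$. □

At $c=0.1$, for instance, the factor is 10 for the leaf values, about 3.0 for the reserve of LMT, and about 1.7 after a second pass. With unbounded weights, part (ii) shows that further passes no longer improve the worst case. For $p=0.32$, that worst case is about 7.7. The liability data of LMT have 32% censoring overall, but this only indicates a scale, since $p$ must bound the proportion at every duration and in every leaf.

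## 4. An example with heavy censoring

The divergence at $p=1/2$ can already be seen in the rate of convergence under a single law. Fix $p\in[1/2,1)$. Let $T$, $C$ and $X$ be independent, with $T$ standard exponential, $C$ exponential with rate $\lambda$, and $X$ uniform on $\{1,2\}$. Put $M=\mathbf 1_{T\le1,X=1}$. This law belongs to $\mathcal P(p,0)$. Set

$$\rho_n=n^p\quad\text{if }p>1/2,\qquad \rho_n=\sqrt{n\log n}\quad\text{if }p=1/2 .$$

**Theorem 3.** *Under this law, $\hat R_*-R=O_P(\sqrt n)$, whereas for every fixed $k\ge1$,*

$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(|\hat R_k-R|\le\eta\rho_n\big)=0 .$$

*The same two statements hold for $n(\hat\gamma_1^*-\gamma_1)$ and $n(\hat\gamma_1-\gamma_1)$, respectively.*

*Proof.* With probability tending to one, $\hat\gamma_1^*$ is the Kaplan–Meier estimator of $\mathbb P(T\le1)$ computed in leaf 1. It is root-$n$ consistent, which gives both claims about the leafwise estimators. For the others, we show that the error is governed by

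$$\zeta=(\hat F_0-F)\mathbf 1_{T>1,X=1},$$

which is $o_P(1)$ by Proposition C1.

**Reduction to $\zeta$.** Let $\mathcal V$ be the space of functions $\psi=f(T)\mathbf 1_{X=1}$, where $f$ has bounded variation and equals a constant $\psi(\infty)$ on $(1,\infty)$. Its norm is $\sup|f|$ plus the total variation of $f$. By (3.1), which does not require regularity, $\mathcal E$ is a bounded operator on $\mathcal V$. All remainders below are uniform over the unit ball of $\mathcal V$.

The root-$n$ consistency of $\hat G$ on $[0,1]$, Proposition C2 and integration by parts give

$$(\hat F_0-F)\psi=\zeta\,\psi(\infty)+O_P(n^{-1/2}).$$

Let $d_k$ be the norm of $\hat F_k-F$ as a functional on $\mathcal V$, and suppose that $d_k=o_P(1)$. On $[0,1]$, $\hat S_k(\cdot,1)$ is then bounded away from zero with probability tending to one. There $\hat Q_{k,\psi}-Q_\psi$ is $O_P(d_k)$ and has variation $O_P(1)$.

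After time 1, $\hat Q_{k,\psi}=Q_\psi$ up to the last settled claim of the leaf. Only $O_P(1)$ open claims lie beyond it, because $\delta$ is independent of $(Y,X)$.

In the exact identity (A.5) below, we may therefore restrict the integral to $[0,1]$. Integration by parts shows that $(P_n-P)A\psi$, and the cost of replacing $\Pi_n$ by $\Pi$, are $O_P(n^{-1/2})$. Since $\hat U_{k,\psi}-Q_\psi\hat S_k$ vanishes after time 1, identity (A.6) yields

$$(\hat F_{k+1}-F)\psi=(\hat F_k-F)\mathcal E\psi+O_P(n^{-1/2}+d_k^2).$$

By induction, $(\hat F_k-F)\psi=\zeta\,(\mathcal E^k\psi)(\infty)+O_P(n^{-1/2}+\zeta^2)$.

On $[0,1]$ we have $Q_M(t,1)=1-e^{t-1}$, so (3.1) gives

$$\hat R_k-R=-n\zeta\Big\{\int_0^1G(t)^ke^{t-1}dt+o_P(1)\Big\}+O_P(\sqrt n).$$

Similarly, $n(\hat\gamma_1-\gamma_1)=-n\zeta\{2\gamma_1+o_P(1)\}+O_P(\sqrt n)$. Both leading coefficients are nonzero, and $\sqrt n=o(\rho_n)$. It remains to prove the assertion for $2n\zeta$.

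**Spread of $\zeta$.** Condition on all $(Y_i,\delta_i)$. Up to an additive constant, $2n\zeta$ is $\sum_i\delta_i\mathbf 1_{Y_i>1}\hat r(Y_i)\sigma_i$, where the $\sigma_i$ are independent fair signs. By Proposition C1, with probability at least $1-1/b$ we have $\hat r(Y_i)\ge r(Y_i)/b$ for all $i$. Proposition C4 then gives

$$\mathbb P(|2n\zeta|\le\eta\rho_n)\le\frac1b+E\min(1,\mathcal C\,\Omega^{-1/2}),\qquad \Omega=\sum_i\delta_i\mathbf 1_{Y_i>1}\min\Big\{1,\frac{r(Y_i)^2}{(b\eta\rho_n)^2}\Big\}.$$

For $y\ge1$, $\mathbb P(\delta=1,r(Y)>y)=(1-p)y^{-1/p}$. Hence $\liminf_n E\Omega\ge(1-p)(b\eta)^{-1/p}$ if $p>1/2$, and $E\Omega\to1/(2b^2\eta^2)$ if $p=1/2$.

The summands of $\Omega$ are independent and lie in $[0,1]$, so $\operatorname{Var}\Omega\le E\Omega$. Apply Chebyshev's inequality, and let $n\to\infty$, $\eta\downarrow0$ and $b\to\infty$, in that order. □

## Conclusion

On a fixed partition, with bounded amounts and independent censoring, $\Gamma_1(p,c)$ is exactly the worst-case variance inflation of the ratio reserve. It is close to one when the weights are moderate. It stays bounded as the weights grow if and only if $p<1/2$. Computing the Kaplan–Meier weights within each leaf removes the loss.

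The limit laws carry over to a selected partition that equals a fixed one with probability tending to one. They do not cover a growing number of leaves, or numerator and denominator trees whose partitions keep differing from claim to claim. The additional cost of those choices remains open.

## Appendix A: Linearization lemmas

Throughout this appendix, the law belongs to $\mathcal P(p,c)$ with $(p,c)$ regular. Put

$$\varepsilon(t,x)=n^{-1/2}\bar H(t,x)^{-3/4}.$$

A random subprobability measure $\hat F$, carried by the settled claims, has *property $\mathrm L(D)$* if, for every bounded $\psi$ and every $x$,

$$(\hat F-F)\psi=P_nD\psi+o_P(n^{-1/2}), \tag{A.1}$$

$$\sup_{t:\,\varepsilon(t,x)\le1}\ \frac{|\hat U_\psi(t,x)-U_\psi(t,x)|}{S(t,x)\,\varepsilon(t,x)}=O_P(1). \tag{A.2}$$

We use the following *block argument* twice. Choose $s_0=0<s_1<\cdots$ with $\bar H(s_j,x)=2^{-j}\mu_x$. On $[s_j,s_{j+1}]$, the function $S=r\bar H$ decreases by at most a factor of 2. Suppose a process $W$ satisfies

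$$E\sup_{[s_j,s_{j+1}]}W^2\le\mathcal C\,\frac{S(s_j,x)^2}{n\bar H(s_j,x)}\qquad\text{for all }j. \tag{A.3}$$

Then $\sup|W|/(S\varepsilon)=O_P(1)$, because $\sum_j\bar H(s_j,x)^{1/2}<\infty$.

**Lemma 1.** *The measure $\hat F_0$ has property $\mathrm L(D_0)$, and $\hat F_*$ satisfies (A.1) with $D=D_*$.*

*Proof.* We follow the martingale method of Gill (1983). Write $S_\bullet(t)=\mathbb P(T>t)$ and $\bar H_\bullet(t)=\mathbb P(Y>t)$. Let $\hat S_\bullet$ be the Kaplan–Meier estimator of $S_\bullet$, let $\mathsf Y(t)=\#\{i:Y_i\ge t\}$, and let $Y_{(n)}=\max_iY_i$. For $t\le Y_{(n)}$, we have $\hat r(t)=n\hat S_\bullet(t-)/\mathsf Y(t)$.

Use the filtration that reveals $(M_i,X_i)$ only upon an observed settlement. The point process of settled claims has compensator $\mathsf Y(t)\,dF/S_\bullet(t)$, where $t$ is the duration coordinate. Let $\nu$ be the compensated measure. For bounded $\varphi$ and $t\le Y_{(n)}$, comparing jumps and derivatives gives

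$$\mathcal M(t):=\hat F_0(\varphi\mathbf 1_{T\le t})+\hat S_\bullet(t)q_\varphi(t)-F\varphi=\frac1n\int_{(0,t]}\hat r\,(\varphi-q_\varphi)\,d\nu,$$

$$\mathcal Z(t):=\frac{\hat S_\bullet(t)}{S_\bullet(t)}-1=-\frac1n\int_{(0,t]}\frac{\hat r}{S_\bullet}\,d\nu .$$

Stop both processes at $Y_{(n)}$. Insert in the integrands the predictable indicator

$$\chi_b=\mathbf 1\{t\le Y_{(n)},\ \hat r\le br,\ \mathsf Y\le bn\bar H_\bullet\}.$$

By Proposition C1, this changes nothing outside an event whose probability is arbitrarily small for large $b$, uniformly in $n$. The modified martingales satisfy

$$E\{\mathcal M(\infty)-\mathcal M(t)\}^2\le\frac{b^3}nF\big(r(\varphi-q_\varphi)^2\mathbf 1_{T>t}\big)\le\frac{b^3}nF(r\varphi^2\mathbf 1_{T>t}),$$

$$E\mathcal Z(t)^2\le\frac{b^3}{n}F\big(rS_\bullet^{-2}\mathbf 1_{T\le t}\big)\le\frac{b^3}{n\bar H_\bullet(t)} .$$

For the second inequality in the first line, write $r(T)=r(t)+\int_t^Tdr$. Then apply (1.3) with a single leaf, and bound each conditional variance by a second moment.

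The boundary term $\omega=(\hat S_\bullet q_\varphi)(Y_{(n)})$ satisfies

$$|\omega|\le O_P(1)\big\{\bar H_\bullet(Y_{(n)})\,F(r\varphi^2\mathbf 1_{T>Y_{(n)}})\big\}^{1/2}, \tag{A.4}$$

by Proposition C1 and the Cauchy–Schwarz inequality. Here $n\bar H_\bullet(Y_{(n)})=O_P(1)$. The last factor is $o_P(1)$, since $E[r(T)]<\infty$ and $Y$ has the same upper endpoint as $T$. Thus

$$(\hat F_0-F)\varphi=\mathcal M(\infty)-\omega=\mathcal M(\infty)+o_P(n^{-1/2}).$$

Also, $P_nD_0\varphi=n^{-1}\int r(\varphi-q_\varphi)\,d\nu$. After inserting $\chi_b$, the second moment of $\sqrt n\{\mathcal M(\infty)-P_nD_0\varphi\}$ is at most

$$b\,E\int\chi_b\,(\hat r/r-1)^2\,r\,(\varphi-q_\varphi)^2\,dF .$$

This tends to zero by consistency of $\hat G$ and dominated convergence, which proves (A.1).

For (A.2), take $\varphi=\psi\mathbf 1_{X=x}$ with $|\psi|\le1$. The range $\{\varepsilon\le1\}=\{\bar H\ge n^{-2/3}\}$ lies below $Y_{(n)}$ with probability tending to one. On that event,

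$$\hat U_{0,\psi}(t,x)-U_\psi(t,x)=\mathcal M(\infty)-\mathcal M(t)+U_\psi(t,x)\mathcal Z(t)-\omega .$$

By (1.1), $F(r\varphi^2\mathbf 1_{T>t})\le\kappa S(t,x)^2/\bar H(t,x)$. Doob's inequality therefore gives (A.3) for both martingale terms. The same bound and (A.4) give $|\omega|\le O_P(1)S\varepsilon$, uniformly in $t\le Y_{(n)}$. This proves (A.2).

Finally, apply (A.1) within each leaf, conditionally on the labels. Since $D_01=0$, the missing mass is $o_P(n^{-1/2})$. Mixing the expansions with the empirical leaf frequencies gives (A.1) for $\hat F_*$, with $D=D_*$. □

**Lemma 2.** *If $\hat F$ has property $\mathrm L(D)$, then its update $\hat F^+$ under (2.1) has property $\mathrm L(D^+)$, where $D^+\psi=A\psi-F\psi+D\mathcal E\psi$.*

*Proof.* Assume $|\psi|\le1$, and suppress $\psi$ and $x$ from the notation. Let $d\Pi=S\,dG$ be the law of $Y$ on $\{\delta=0,X=x\}$, and let $\Pi_n$ be its empirical version. We have the exact identities

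$$(\hat F^+-F)\psi=(P_n-P)A\psi+\sum_x\int(\hat Q-Q)\,d\Pi_n, \tag{A.5}$$

$$(\hat Q-Q)S=(\hat U-Q\hat S)-(\hat Q-Q)(\hat S-S),\qquad \sum_x\int(\hat U-Q\hat S)\,dG=(\hat F-F)\mathcal E\psi . \tag{A.6}$$

By (A.2), there is $\xi\ge1$ with $\xi=O_P(1)$ such that $|\hat U-U|$ and $|\hat S-S|$ are at most $\xi S\varepsilon$ on $\{\varepsilon\le1\}$. With probability tending to one, we can choose $y_n$ with $\xi\varepsilon(y_n)=1/2$. Then $\bar H(y_n)=(2\xi)^{4/3}n^{-2/3}$, and $S/2\le\hat S\le3S/2$ on $[0,y_n]$.

We have $(\hat Q-Q)S=\hat U-U-\hat Q(\hat S-S)$ and $|\hat Q|\le1$. It follows that $|\hat Q-Q|\le4\xi\varepsilon$ everywhere, using the trivial bound 2 after $y_n$.

Proposition C1, applied within the leaf, gives $(\Pi_n+\Pi)((t,\infty))\le O_P(1)\bar H(t)$ uniformly in $t$. As $\varepsilon$ is nondecreasing, we obtain, again uniformly in $t$,

$$\int_{(t,\infty)}|\hat Q-Q|\,d(\Pi_n+\Pi)\le O_P(1)\,n^{-1/2}\bar H(t)^{1/4}\le O_P(1)\,S(t)\varepsilon(t). \tag{A.7}$$

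**Proof of (A.1).** Fix $\tau$ with $\bar H(\tau)>0$. On $[0,\tau]$, the function $\hat Q-Q$ has variation $O_P(1)$ and tends uniformly to zero in probability. By Proposition C2, its integral against $\Pi_n-\Pi$ is $o_P(n^{-1/2})$. Letting $\bar H(\tau)\downarrow0$ in (A.7), we may replace $\Pi_n$ by $\Pi$ in (A.5) at a cost of $o_P(n^{-1/2})$.

By (A.6), it remains to note that

$$\int|\hat Q-Q|\,|\hat S-S|\,dG\le4\xi^2\int_0^{y_n}\varepsilon^2\,d\Pi+3\bar H(y_n)=O_P(n^{-2/3}).$$

Here we used $|\hat S-S|\le\frac32S(y_n)$ after $y_n$, and $d\Pi\le-d\bar H$.

**Proof of (A.2).** Apply (A.5) to $\psi_t=\psi\mathbf 1_{T>t,X=x}$. For this function, $Q_{\psi_t}(y)=U(\max(t,y))/S(y)$, and likewise for $\hat Q_{\psi_t}$. In particular,

$$A\psi_t=\mathbf 1_{Y>t,X=x}\,A\psi+U(t)\,\frac{(1-\delta)\mathbf 1_{Y\le t,X=x}}{S(Y)} .$$

On the block $[s_j,s_{j+1}]$, the first term has an envelope with second moment at most $\bar H(s_j)$. The fraction has an envelope with second moment at most $1/S(s_{j+1})$, and $|U(t)|\le S(s_j)$. Since $\bar H\le S$, Proposition C2 gives (A.3) for $(P_n-P)A\psi_t$.

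Split the remaining integral in (A.5) into three ranges.

- The range $y>t$ is covered by (A.7).
- For $y\le\min(t,y_n)$, we have $|\hat U(t)/\hat S(y)-U(t)/S(y)|\le4\xi S(t)\varepsilon(t)/S(y)$. Moreover, $E\int d\Pi_n/S\le1$.
- The range $y_n<y\le t$ contributes at most $2\Pi_n((y_n,\infty))=O_P(n^{-2/3})$. When $\varepsilon(t)\le1$, we have $n^{-2/3}\le\bar H(t)\varepsilon(t)\le S(t)\varepsilon(t)$.

Each contribution is thus $O_P(1)S(t)\varepsilon(t)$, uniformly on $\{\varepsilon\le1\}$. □

## Appendix B: Proof of Proposition 1

Under $E_\beta$, one observation has density $1+\beta Ag$ with respect to its law at $\beta=0$. Its Fisher information tends to $E(Ag)^2$ as $\beta\to0$. Consider a smooth parameter whose derivative at zero is $F(\varphi g)$, where $\varphi$ is bounded and centered. By Proposition C3, its local minimax risk is at least $\sup_g\{F(\varphi g)\}^2/E(Ag)^2$.

This supremum equals $E(D_*\varphi)^2$. Indeed, (3.3) gives $E[D_*\varphi\mid Z]=\varphi$, so that $F(\varphi g)=E[D_*\varphi\,Ag]$. It therefore suffices to approximate $D_*\varphi$ in $L^2$ by functions $Ag$. Take $g_j=\sum_{i=0}^{j-1}\mathcal E^i\varphi$. By (3.2), $D_*\varphi-Ag_j=D_*\mathcal E^j\varphi$. Equations (1.3), (1.4), (3.1) and (3.3) give, for $j\ge1$,

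$$E(D_*\mathcal E^j\varphi)^2=E\big[r(T)G(T)^{2j}\tilde\varphi^2\big]. \tag{B.1}$$

This tends to zero by dominated convergence. Taking $\varphi=\psi_v$ proves the claim for $v^\top\gamma$.

For the reserve, let $R_\beta$ be the conditional mean of $R$ given the data under $E_\beta$. Then

$$n^{-1}E_\beta(\tilde R-R)^2=E_\beta\operatorname{Var}_\beta(M\mid O)+n^{-1}E_\beta(\tilde R-R_\beta)^2 .$$

As $\beta\to0$, the first term tends to $E(M-AM)^2$, which equals $E[G(T)\tilde M^2]$ by (1.3).

For the second term, Bayes' formula gives

$$E_\beta[M\mid O]=AM+\beta\operatorname{Cov}(M,g\mid O)+O(\beta^2),$$

uniformly in the observation. Also, $E\operatorname{Cov}(M,g\mid O)=F(g\,\mathcal EM)$. Hence $R_\beta-R_0-n\beta F(g\,\mathcal EM)$ has bounded second moment under $E_\beta$, uniformly in $n$ and in $|\beta|\le b/\sqrt n$.

The statistic $(\tilde R-R_0)/n$ may thus be treated as an estimator of $\beta F(g\,\mathcal EM)$. By the first part of the proof and (B.1), the second term contributes at least $E[r(T)G(T)^2\tilde M^2]$ to the local minimax risk. Since $G+rG^2=Gr$, the two contributions add up to $V(M)$. □

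## Appendix C: Quoted inequalities

Below, $\mathcal C$ denotes a universal constant.

**Proposition C1** (Gill (1983); Shorack and Wellner (1986); Stute (1993)). *Suppose Assumption 1 holds, and use the notation of Lemma 1.*

1. *For $b>1$, each of the events $\{\hat S_\bullet\le bS_\bullet\text{ on }[0,Y_{(n)}]\}$ and $\{1-\hat G\le b(1-G)\text{ on }[0,Y_{(n)}]\}$ has probability at least $1-1/b$.*
2. *The ratio $\mathsf Y/(n\bar H_\bullet)$ and its inverse are $O_P(1)$, uniformly on $[0,Y_{(n)}]$.*
3. *If $\bar H_\bullet(\tau)>0$, both Kaplan–Meier estimators have uniform error $O_P(n^{-1/2})$ on $[0,\tau]$.*
4. *If $G(T)<1$ almost surely, then $\hat F_0\psi\to F\psi$ almost surely for every bounded $\psi$.*

**Proposition C2** (van der Vaart and Wellner (1996), Theorems 2.14.1 and 2.7.5). *For any square-integrable function $g$ of the observation,*

$$E\sup_t|(P_n-P)(g\mathbf 1_{Y>t})|^2\le\mathcal C\,Pg^2/n,$$

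*and likewise with $\mathbf 1_{Y\le t}$. Functions on the line with uniformly bounded supremum and total variation form a Donsker class for every law. In particular, their empirical process is asymptotically equicontinuous in $L^2$.*

**Proposition C3** (van Trees inequality; Gill and Levit (1995)). *Consider $n$ independent observations from a smooth dominated model indexed by $\beta\in[-u,u]$, with Fisher information $\mathcal I(\beta)$. Let $\varpi(\beta)=u^{-1}\cos^2(\pi\beta/2u)$. For every continuously differentiable parameter $\chi$ and every estimator $\tilde\chi$,*

$$\sup_\beta E_\beta\{\tilde\chi-\chi(\beta)\}^2\ge\frac{(\int\chi'\varpi)^2}{n\int\mathcal I\varpi+\pi^2/u^2}.$$

**Proposition C4** (Esseen (1968)). *For independent fair signs $\sigma_i$ and real numbers $w_i$,*

$$\sup_y\mathbb P\Big(\Big|\sum_iw_i\sigma_i-y\Big|\le1\Big)\le\mathcal C\Big\{\sum_i\min(1,w_i^2)\Big\}^{-1/2}.$$
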